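# The Price of FairBatch: Sharp Accuracy Guarantees for Fair Batch Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

FairBatch trains a fair model by repeatedly shifting sampling probability within the pair of groups whose losses differ most. Its accuracy-fairness trade-off curve is obtained by stopping once all disparities are below a threshold. The overall loss plays no part in this rule, so it is natural to ask how far the curve can lie from the optimal one. We compare the excess loss of FairBatch with the least excess loss that the threshold allows. For convex losses we determine the worst-case ratio exactly, up to a discretization error in the threshold. It depends only on the curvature of the loss and on the smallest fraction $b$ of its sampling probability that a group retains. For least squares it is $(1+b^{-1/2})^2$, with no condition on the data or the number of groups. With two disparities, as in equalized odds, the sharp ratio for quadratic losses with a common Hessian is $4/3$. For arbitrary losses no finite ratio exists. FairBatch with threshold $T$ nevertheless pays at most $2T/(T-T')$ times the optimum for a stricter threshold $T'$, and this is also sharp.

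## 1 Introduction

Making a model fair usually costs accuracy. A training algorithm should therefore meet the requested level of fairness while paying little more than it must.

FairBatch (Roh et al., 2021) pursues fairness through the minibatch sampler alone. In each epoch it finds the largest of $d$ loss disparities and moves a small amount of sampling probability toward the group that is worse off. Roh et al. prove convergence for $d=1$ and support the rule for $d>1$ with an approximation argument and experiments. In their Sec. B.5 they draw trade-off curves by updating only while the disparity exceeds a threshold $T$.

We ask *how much accuracy this procedure wastes*. Waste is possible because FairBatch does not withdraw a correction that has become unnecessary. Suppose that it first repairs a gap in false positives, and later repairs a gap in false negatives in a way that also narrows the first gap. Part of the first correction is now superfluous. It stays in the sampler, because the first gap is below the threshold.

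Our main result is the exact worst-case size of this waste for convex losses (Theorems 2 and 4). The upper bound uses a feature specific to resampling: the reweighted objective always contains a fraction of the original one. We also obtain sharp constants for two disparities and for arbitrary losses, and a bound on the number of updates for every $d$. Table 1 collects the results.

**Table 1:** Worst-case ratio of the excess loss of FairBatch to the optimal excess loss, omitting the discretization error of Sec. 2. Every entry is sharp.

| Losses | Disparities | Benchmark threshold | Ratio |
|---|---|---|---|
| Arbitrary | $1$ | $T$ | $1$ |
| Quadratic, common Hessian | $2$ | $T$ | $4/3$ |
| Least squares | any | $T$ | $(1+b^{-1/2})^2$ |
| Convex, curvature ratio $\kappa$ | any | $T$ | $\rho(\kappa,b)$, see (3) |
| Arbitrary | at least $2$ | $T'<T$ | $2T/(T-T')$ |

**Notation** We use the general formulation of Roh et al. (2021, Sec. 3.2). There are $d$ pairs of group losses $f_i(w),g_i(w)$, and $h(w)$ is the contribution of the remaining data. Sampling with parameter $\lambda\in\Lambda=\prod_i[0,c_i]$ gives the objective
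$$L_\lambda=\sum_{i=1}^d\big[\lambda_if_i+(c_i-\lambda_i)g_i\big]+h .$$
We assume that $L_\lambda$ has a minimizer and fix one, $w_\lambda$. Uniform sampling corresponds to an interior point $\lambda^{(0)}$, and $L=L_{\lambda^{(0)}}$ is the overall risk. The disparities are $D_i=f_i-g_i$, so that $L_\lambda=L+(\lambda-\lambda^{(0)})\cdot D$. For equalized odds, $D_1=L_{0,0}-L_{0,1}$ and $D_2=L_{1,0}-L_{1,1}$, where $L_{y,z}$ is the risk on examples with label $y$ and sensitive attribute $z$. For differentiable $L$ we write $B(v,w)=L(v)-L(w)-\nabla L(w)\cdot(v-w)$.

## 2 FairBatch with a Threshold

**The run** As in the analysis of Roh et al., the inner problem is solved exactly, so the model at time $t$ is $w_t=w_{\lambda^{(t)}}$. The run *stops* if $\|D(w_t)\|_\infty\le T$. Otherwise it takes an index $i_t$ maximizing $|D_i(w_t)|$, sets $\sigma_t=\operatorname{sign}D_{i_t}(w_t)$, and updates
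$$\lambda^{(t+1)}=\lambda^{(t)}+\alpha_t\sigma_te_{i_t}.$$
Here $\alpha_t$ is the step size $\alpha$, shortened if necessary to stay in $\Lambda$. We call this a step $(i_t,\sigma_t)$, and put $\mu^{(t)}=\lambda^{(t)}-\lambda^{(0)}$.

**Price** The price of a model and the optimal price at threshold $T$ are
$$P(w)=L(w)-L(w_0),\qquad P^*(T)=\inf\{P(v):\|D(v)\|_\infty\le T\}.$$
The infimum ranges over all models, including those that no sampling distribution produces, and $\inf\emptyset=\infty$.

**Overshoot** A step may push its disparity slightly past the threshold. The *overshoot* of a run is
$$\eta=\sup_t\big(T-\sigma_tD_{i_t}(w_{t+1})\big)_+ .$$
If $\lambda\mapsto D(w_\lambda)$ is $K$-Lipschitz, then $\eta\le K\alpha$. This covers convex $C^2$ losses with positive definite inner Hessians. Our bounds involve $P^*(T-\eta)$, which then tends to $P^*(T)$ as $\alpha\to0$ at every continuity point of the monotone function $P^*$.

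**Retention** The *retention* at time $t$ is
$$b=\min_i\min\Big\{\frac{\lambda_i^{(t)}}{\lambda_i^{(0)}},\ \frac{c_i-\lambda_i^{(t)}}{c_i-\lambda_i^{(0)}}\Big\}\le1 .$$
Thus $b=1/2$ means that no group is sampled less than half as often as at the start. Both $\eta$ and $b$ can be read off the run.

Let $E_t(v)=L_{\lambda^{(t)}}(v)-L_{\lambda^{(t)}}(w_t)\ge0$ be the suboptimality of $v$ for the current objective. The following lemma shows that a fair model never looks worse to the inner optimizer than it did initially.

**Lemma 1.** *For all times $s,t$ and every model $v$,*
$$E_s(v)=E_s(w_t)+E_t(v)+(\lambda^{(t)}-\lambda^{(s)})\cdot\big(D(w_t)-D(v)\big).\tag{1}$$
*If $\|D(v)\|_\infty\le T'$, then*
$$E_t(v)+(T-\eta-T')\sum_{s<t}\alpha_s\le P(v).\tag{2}$$

All proofs are in Appendix A.

## 3 Price of FairBatch

### 3.1 Price for $d=1$

With one disparity nothing is wasted.

**Proposition 1.** *If $d=1$, then $P(w_t)\le P^*(T-\eta)$ for all $t$.*

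### 3.2 Price for $d=2$

We call two disparities *consistently coupled* if, possibly after exchanging the roles of $f_2$ and $g_2$, both $D_1(w_\lambda)$ and $D_2(w_\lambda)$ are nonincreasing in each coordinate of $\lambda$ on a box containing the run. In the smooth case, $\lambda\mapsto D(w_\lambda)$ has a symmetric negative semidefinite Jacobian (Roh et al., 2021, Sec. A.4). The condition then says that its off-diagonal entry does not change sign.

**Theorem 1.** *Let $d=2$ and let the disparities be consistently coupled. Suppose that, for some Euclidean norm and some $\gamma\ge1$,*
$$\|w-w_s\|^2\le E_s(w)\le\gamma\|w-w_s\|^2\quad\text{for all $w$ and all $s\le t$.}$$
*Then $P(w_t)\le\frac43(2\gamma-1)\,P^*(T-\eta)$.*

**Remark 1.** If all group losses are quadratic with a common positive definite Hessian, the Jacobian is constant and both hypotheses hold with $\gamma=1$. The ratio is then $4/3$.

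### 3.3 Price for $d\ge1$

For $\kappa\ge1$ and $0<b\le1$, let $\omega=\arccos(\kappa^{-1/2})$ and
$$\rho(\kappa,b)=1+\sqrt\kappa\,\max_{0\le\theta\le\omega/2}\Big[\frac{2\cos\theta}{\sqrt b}+\frac{\cos(\omega-2\theta)}{b}\Big].\tag{3}$$
In particular,
$$\rho(1,b)=(1+b^{-1/2})^2,\qquad \rho(\kappa,1)=1+3\sqrt\kappa\cos(\omega/3),$$
where the second formula follows from concavity of the cosine.

**Theorem 2.** *Let $f_i,g_i,h$ be convex on $\mathbb R^n$, and let $\nabla L$ be $\kappa$-Lipschitz for some Euclidean norm. Let the retention at time $t$ be $b>0$. If $\|D(v)\|_\infty\le T-\eta$ and $L$ is $1$-strongly convex on the segment $[v,w_t]$, then*
$$P(w_t)\le\rho(\kappa,b)\,P(v).$$
*In particular, if $L$ is $1$-strongly convex, then $P(w_t)\le\rho(\kappa,b)P^*(T-\eta)$.*

The set of fair models need not be convex here, since each $D_i$ is a difference of convex functions.

**Remark 2.** For linear models, work in the span of the features and take $\|w\|^2$ proportional to the training average of $(w\cdot x)^2$. Then $\kappa$ does not depend on the conditioning of the data. Least squares has $\kappa=1$, so on every dataset
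$$P(w_t)\le(1+b^{-1/2})^2\,P^*(T-\eta).$$
The logistic loss has second derivative $1/(4\cosh^2(s/2))$ at score $s$. Hence $\kappa=\cosh^2(\Gamma/2)$ is admissible whenever the training scores of $v$ and $w_t$ lie in $[-\Gamma,\Gamma]$.

**Remark 3.** Lemma 1 and Theorem 2 use the selection rule only through $\eta$. Suppose that steps are chosen from disparities measured with error at most $\xi$, for example on a model trained for only one more epoch. Then $\eta\le\xi+K\alpha$, and both results still hold for the minimizer of the resulting objective.

### 3.4 Beyond Convex Losses

The next result allows any model class and any loss, including the $0/1$ loss. Let $\lambda_{\min}=\min_i\min\{\lambda^{(0)}_i,c_i-\lambda_i^{(0)}\}$ be the smallest initial group probability.

**Theorem 3.** *Let $0\le T'<T-\eta$ and $R=P^*(T')/(T-\eta-T')$.*

1. *If $R<\lambda_{\min}$, the run stops within $R/\alpha$ steps, with retention at least $1-R/\lambda_{\min}$.*
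2. *If the run stops at time $t$, then $P(w_t)\le\dfrac{2T-\eta}{T-\eta-T'}\,P^*(T')$.*

## 4 Worst-Case Instances

### 4.1 Equalized Odds

The constant $4/3$ is approached on very small classification datasets.

**Proposition 2.** *For every $\delta>0$ there are a threshold $T$ and a dataset of $16$ examples in $\mathbb R^2$, with binary labels and a binary sensitive attribute, such that the following holds for the squared loss and equalized odds. The four group losses have a common Hessian, and for all sufficiently small $\alpha$ the run stops with $P(w_t)\ge(\frac43-\delta)P^*(T)>0$.*

### 4.2 Many Disparities

Formula (3) is sharp in both parameters at once.

**Theorem 4.** *Let $\kappa\ge1$, $0<b<1$ and $\delta>0$. There are $d$, $T$, a step size $\alpha<\delta$, and positive convex losses on $\mathbb R^2$, with $L$ $1$-strongly convex and $\nabla L$ $\kappa$-Lipschitz, for which the run stops with overshoot $0$, retention $b$, and*
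$$P(w_t)\ge(\rho(\kappa,b)-\delta)\,P^*(T),\qquad P^*(T)>0 .$$
*The optimum $P^*(T)$ is attained by $w_\lambda$ for some $\lambda\in\Lambda$. For $\kappa=1$ the instance is a least-squares regression problem.*

The construction first carries the model through a half-turn around the optimal fair model, losing almost no distance from it. It then lowers the sampling probabilities of the groups that supply the curvature, which lets the model move further out.

**Remark 4.** Since batch selection can produce the optimum, the waste is due entirely to the update rule. The instances use many groups of very unequal sizes, and we do not claim that they are typical.

### 4.3 The $0/1$ Loss

**Proposition 3.** *Let $0\le T'<T\le1/4$ be rational and let $\delta>0$. There is an equalized-odds instance with the $0/1$ loss and four classifiers on which the run, for some $\alpha<\delta$, stops with overshoot $0$ and*
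$$P(w_t)\ge\Big(\frac{2T}{T-T'}-\delta\Big)P^*(T'),\qquad P^*(T')>0 .$$

**Remark 5.** Since $P^*(T)\le P^*(T')$, letting $T'\to T$ shows that there is no finite ratio at equal thresholds, even for $d=2$. Taking $T'=0$ shows that the approximately fair output can cost nearly twice as much as an *exactly* fair classifier.

## 5 Related Work

**Model Fairness** The closest work is Roh et al. (2021), whose guarantee concerns the disparity for $d=1$. Zeng et al. (2021) carry the bilevel formulation to federated learning. Tanji et al. (2026) give single-loop bilevel methods with stationarity guarantees. Their Pareto front is that of the group losses, whereas ours compares overall risk with disparity. We know of no earlier bound on the suboptimality of the FairBatch trade-off curve for $d>1$.

Lagrangian methods (Agarwal et al., 2018; Cotter et al., 2019) approach the constrained optimum with randomized classifiers. They lower the multiplier of a slack constraint, which is the move that the thresholded rule lacks. Maheshwari and Perrot (2023) show that exact fairness can require negative weights, so termination cannot be expected without some hypothesis such as $R<\lambda_{\min}$.

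**Stagewise Regression** For quadratic losses with a common Hessian, the FairBatch update is incremental forward stagewise regression on the Lagrangian dual, and the optimal trade-off curve corresponds to the lasso path. These paths are known to differ in general (Efron et al., 2004; Hastie et al., 2007), and Zhao and Yu (2007) reconcile them with backward steps. The step count in Theorem 3 is a potential argument of the kind used by Freund et al. (2017).

**Projection Methods** Lemma 1 is a form of the monotonicity underlying the method of Bregman (1967). It is a standard consequence of Fejér monotonicity that successive Euclidean projections end at most twice as far from the start as the nearest feasible point (see Bauschke and Borwein, 1996). That fact corresponds to the value $\rho(1,1)=4$. Turning a vector by many small projections is also a familiar device (e.g., Kopecká and Paszkiewicz, 2017). What we add is the exact dependence on $\kappa$ and $b$ for nonconvex constraints, the analysis for $d=2$, and matching instances for the greedy rule itself.

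## 6 Conclusion

We determined how far the trade-off curve of FairBatch can lie from the optimal one. Up to overshoot, the curve is optimal for one disparity, within $4/3$ for two disparities with a common Hessian, and within $\rho(\kappa,b)$ for convex losses. None of these constants can be improved. Our results concern training risk, with disparities measured in the training loss, and we report no experiments. The exact ratio for a fixed $d\ge3$, and for $d=2$ with unequal Hessians, remains open.

## A Appendix – Proofs

### A.1 Proofs for Lemma 1 and Proposition 1

*Lemma 1.* Evaluate $L_{\lambda^{(s)}}=L_{\lambda^{(t)}}-(\lambda^{(t)}-\lambda^{(s)})\cdot D$ at $v$ and at $w_t$, and subtract. This gives (1). For consecutive times, (1) and the definition of $\eta$ give
$$E_s(v)-E_{s+1}(v)\ge\alpha_s\sigma_s\big(D_{i_s}(w_{s+1})-D_{i_s}(v)\big)\ge\alpha_s(T-\eta-T').$$
Sum over $s<t$ and use $E_0=P$. ∎

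*Proposition 1.* We may assume $t\ge1$. Let $|D(v)|\le T-\eta$, so that $T-\eta\ge0$. After a step of sign $\sigma$ we have $\sigma D\ge T-\eta\ge0$, so the next step has the same sign. Hence $\mu^{(t)}(D(w_t)-D(v))\ge0$, and (1) with $s=0$ gives $P(v)\ge P(w_t)$. ∎

### A.2 Proof for Theorem 1

Let $t\ge1$, $\tau=T-\eta$ and $\|D(v)\|_\infty\le\tau$, so that $\tau\ge0$. We first find a time $s\le t$ such that
$$\mu^{(s)}\cdot\big(D(w_s)-D(v)\big)\ge0,\qquad(\mu^{(t)}-\mu^{(s)})\cdot\big(D(w_t)-D(v)\big)\ge0.\tag{4}$$

By consistent coupling, an upward step increases neither disparity and a downward step decreases neither. Exchanging $f_i$ and $g_i$ in both pairs preserves this property, so we may assume that the first step is upward.

Among the first $t$ steps, consider the maximal initial block of upward steps. Let its last step be $(j,+)$, and let $k$ be the other index. Let $s$ be the time just after the last step $(k,+)$ in the block, or $s=0$ if there is none.

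If $s>0$, then $D_k(w_s)\ge\tau$, and $D_j(w_s)>T$ because the next step is $(j,+)$. Since $\mu^{(s)}\ge0$, the first inequality in (4) holds. It is trivial for $s=0$.

For the second inequality there are two cases.

1. *The block lasts until time $t$.* Then $\mu^{(t)}-\mu^{(s)}$ is a nonnegative multiple of $e_j$, and $D_j(w_t)\ge\tau$.
2. *A downward step follows the block.* At that moment $D_j\ge\tau\ge0$, so the step is $(k,-)$ and $D_k<-T$. While $D_j\ge\tau$ and $D_k\le-\tau$, the only possible steps are $(j,+)$ and $(k,-)$. Each preserves the inequality for its own index by the definition of $\eta$, and the other by consistent coupling. Both inequalities therefore hold at time $t$, and every step after time $s$ is $(j,+)$ or $(k,-)$.

In both cases (4) follows.

Put $p=P(v)$ and $X=E_s(v)$. By (1) and (4),
$$E_0(w_s)+X\le p,\qquad E_s(w_t)+E_t(v)\le X .$$
Let $x=w_s-w_0$, $y=w_t-w_s$ and $e=v-w_t$. The quadratic bounds give
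$$\|x+y+e\|^2\le p,\quad\|x\|^2\le p-X,\quad\|y\|^2+\|e\|^2\le X,\quad\|y+e\|^2\ge X/\gamma .$$
Expanding the squares verifies the identity
$$\tfrac34\|x+y\|^2+\big\|\tfrac12(x-y)+e\big\|^2=\tfrac12\|x+y+e\|^2+\tfrac12\|x\|^2+\tfrac32\big(\|y\|^2+\|e\|^2\big)-\|y+e\|^2 .$$
The right side is at most $p+(1-1/\gamma)X\le(2-1/\gamma)p$. Hence $P(w_t)\le\gamma\|x+y\|^2\le\frac43(2\gamma-1)p$. ∎

### A.3 Proof for Theorem 2

Put $p=P(v)$. By the definition of retention, $G=L_{\lambda^{(t)}}-bL$ is a nonnegative combination of the $f_i$, $g_i$ and $h$, so it is convex. Since $w_t$ minimizes $bL+G$, the vector $-b\nabla L(w_t)$ is a subgradient of $G$ at $w_t$. Together with (2), this gives
$$b\,B(v,w_t)\le E_t(v)\le p.\tag{5}$$

We may assume $x:=\|w_t-v\|>0$. Let $\psi(s)=L(v+s(w_t-v)/x)$ on $[0,x]$. Then $\psi'$ is Lipschitz and $1\le\psi''\le\kappa$ almost everywhere. Moreover,
$$B(v,w_t)=\int_0^xs\,\psi''(s)\,ds,\qquad P(w_t)=p+x\psi'(0)+\int_0^x(x-s)\psi''(s)\,ds .$$
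A gradient step from $v$ with step size $1/\kappa$ lowers $L$ by at least $\|\nabla L(v)\|^2/(2\kappa)$, and it cannot lower $L$ by more than $p$. Hence $\psi'(0)\le\sqrt{2\kappa p}$.

Let $q=\psi''-1\in[0,\kappa-1]$, and define $y\ge0$ by $\int_0^xq=y\sqrt{\kappa-1}$, with $y=0$ if $\kappa=1$. For a given total mass, $\int_0^x s\,q(s)\,ds$ is smallest when $q$ equals $\kappa-1$ on an initial interval and vanishes afterwards. Therefore $\int_0^x s\,q(s)\,ds\ge y^2/2$. Using (5), we obtain
$$x^2+y^2\le\frac{2p}b,\qquad P(w_t)\le p+x\sqrt{2\kappa p}+\frac{x^2-y^2}2+xy\sqrt{\kappa-1}.$$

Write $(x,y)=r(\cos\theta,\sin\theta)$ with $0\le\theta\le\pi/2$. Since $\cos2\theta+\sqrt{\kappa-1}\sin2\theta=\sqrt\kappa\cos(\omega-2\theta)$,
$$P(w_t)\le p+r\sqrt{2\kappa p}\,\cos\theta+\tfrac12r^2\sqrt\kappa\cos(\omega-2\theta).$$
If $\theta>\omega/2$, replacing $\theta$ by $\omega/2$ increases both cosines. For $\theta\le\omega/2$ both cosines are positive, so we may increase $r$ to $\sqrt{2p/b}$. The result is at most $\rho(\kappa,b)p$. ∎

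### A.4 Proof for Theorem 3

We may assume $P^*(T')<\infty$. By (2), $\|\mu^{(t)}\|_1\le\sum_{s<t}\alpha_s\le R$ at all times. If $R<\lambda_{\min}$, the run never reaches the boundary of $\Lambda$. Every step then has length $\alpha$, and the first claim follows.

If the run stops at time $t$ and $\|D(v)\|_\infty\le T'$, then (1) with $s=0$ gives
$$P(w_t)\le P(v)+\|\mu^{(t)}\|_1\|D(w_t)-D(v)\|_\infty\le P(v)+R(T+T').$$
Take the infimum over $v$. ∎

### A.5 Proof for Proposition 2

**Data** Take unit vectors $n_1,n_2$ with $n_1\cdot n_2=1/\sqrt3$, and a small $\varepsilon>0$. Set $a_1=n_1$, $a_2=\varepsilon n_2$ and $T=\varepsilon^2$. Define $w_0$ by
$$n_1\cdot w_0=\varepsilon^2+\sqrt3\,\varepsilon^3,\qquad n_2\cdot w_0=\varepsilon+2\varepsilon^3 .$$
For $y\in\{0,1\}$ put $m_{y,0}=w_0-a_{y+1}/4$ and $m_{y,1}=w_0+a_{y+1}/4$. These vectors have norm less than $1$.

For $m=m_{y,z}$, let $r_1,r_2$ be the columns of $(I-mm^\top)^{1/2}$. Group $(y,z)$ consists of four examples whose signed features $(2y-1)x$ are $m\pm\sqrt2r_1$ and $m\pm\sqrt2r_2$. These have mean $m$ and second moment $I$. With the loss $(2y-1-w\cdot x)^2$ we get $L_{y,z}(w)=1-2m_{y,z}\cdot w+\|w\|^2$. Thus
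$$P(w)=\|w-w_0\|^2,\qquad D_i(w)=a_i\cdot w,\qquad w_\lambda=w_0-\tfrac12(\mu_1a_1+\mu_2a_2),$$
where $\mu=\lambda-\lambda^{(0)}$.

**The run** Writing $w=w_0-\varepsilon^3u$, we have $P=\varepsilon^6\|u\|^2$ and
$$D_1=T+\varepsilon^3(\sqrt3-n_1\cdot u),\qquad D_2=T+\varepsilon^4(2-n_2\cdot u).$$
A step $(i,+)$ moves $u$ in direction $n_i$. Along the path described next, both disparities stay positive and $\mu=O(\varepsilon^2)$, so no step is downward or shortened.

The run takes steps $(1,+)$ until $D_2$ becomes the largest disparity. As $\alpha\to0$, this happens at $u=s_\varepsilon n_1$, where $s_\varepsilon=(\sqrt3-2\varepsilon)/(1-\varepsilon/\sqrt3)$. For $\varepsilon<1/\sqrt3$, a step $(2,+)$ lowers $D_1$ more than $D_2$. All remaining steps are therefore $(2,+)$, and the run stops when $n_2\cdot u$ reaches $2$.

The final value of $\|u\|^2$ thus tends to $4+\frac23s_\varepsilon^2$ as $\alpha\to0$, and this tends to $6$ as $\varepsilon\to0$. On the other hand, $u^*=\frac{\sqrt3}2n_1+\frac32n_2$ has $D_1=D_2=T$ and $\|u^*\|^2=9/2$. Finally, $P^*(T)>0$ because $w_0$ lies outside the closed set of fair models. ∎

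### A.6 Proof for Theorem 4

Fix $\beta\in(b,1)$. We construct instances whose ratio tends to $\rho(\kappa,\beta)$. This suffices, because $\rho$ is continuous and $\beta$ can be taken close to $b$.

**Step 1 (The overall risk).** Let $\theta$ attain the maximum in $\rho(\kappa,\beta)$. Put
$$x^*=\frac{\cos\theta}{\sqrt\beta},\qquad a=\frac{\sin\theta}{\sqrt{\beta(\kappa-1)}},$$
with $a=0$ if $\kappa=1$. Since $\tan\theta\le\tan\omega=\sqrt{\kappa-1}$, we have $a\le x^*$.

Let $\psi$ be the $C^1$ function with $\psi''=\kappa$ on $(-\infty,a)$, $\psi''=1$ on $(a,\infty)$, and $\psi=\psi'=0$ at $-\kappa^{-1/2}$. Define
$$L(x,y)=\psi(x)+y^2/2 .$$
Then $w_0=(-\kappa^{-1/2},0)$, $P=L$, $L(0)=1/2$ and $\nabla L(0)=(\sqrt\kappa,0)$. The integral formulas of Sec. A.3 give
$$B\big(0,(x^*,0)\big)=\frac1{2\beta},\qquad L(x^*,0)=\frac{\rho(\kappa,\beta)}2.\tag{6}$$
The origin will be the optimal fair model, and the run will stop near $(x^*,0)$.

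Fix an integer $N>\pi\kappa$ and let $d=2N$. Set $\beta_k=1$ for $0\le k\le N$ and $\beta_k=\beta^{(k-N)/N}$ for $N<k\le d$. We will choose points $u_0=w_0,u_1,\dots,u_d$ with $u_k\ne u_{k-1}$. Given these, put
$$Q_k=\beta_kB(\cdot,u_k),\qquad \Delta_k=Q_k-Q_{k-1}+Q_{k-1}(u_k).$$
Then $Q_0=L$, and $\Delta_k$ is $(\beta_k-\beta_{k-1})L$ plus an affine function. For $s\in[0,1]$, let $u_k(s)$ minimize $(1-s)Q_{k-1}+sQ_k$. We need three properties:

- **(a)** $\Delta_k(u_k(s))>0$ for $s<1$, and $\Delta_k(u_k)=0$.
- **(b)** $\Delta_j(u_k(s))\le0$ for $j<k$.
- **(c)** $\Delta_k(0)=0$, that is, $Q_k(0)=Q_{k-1}(0)-Q_{k-1}(u_k)$.

Property (a) is automatic. Clearly $\Delta_k(u_k)=0$. For $s<1$, the point $u_k(s)$ minimizes $Q_k-(1-s)\Delta_k$. This function vanishes at $u_k$ and has the nonzero gradient $(1-s)\nabla Q_{k-1}(u_k)$ there. Its minimum is therefore negative, and $Q_k\ge0$ gives (a).

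**Step 2 (The half-turn, $k\le N$).** Let $\varphi_k=\pi(1-k/N)$ and $n_k=(-\sin\varphi_k,\cos\varphi_k)$. Suppose inductively that $u_{k-1}\neq0$ has polar angle $\varphi_{k-1}$, so that $n_k\cdot u_{k-1}>0$. Let $u_k$ minimize $Q_{k-1}$ on the line $n_k\cdot w=0$.

Then $\nabla L(u_k)-\nabla L(u_{k-1})=-\nu_kn_k$ for some $\nu_k$. Taking the inner product with $u_k-u_{k-1}$ shows that $\nu_k>0$. Hence $\Delta_k(w)=\nu_k\,n_k\cdot w$, which proves (c).

Next, $\nabla L(u_k(s))=\nabla L(u_{k-1})-s\nu_kn_k$. Since $L$ is separable, $u_k(s)=u_{k-1}-s\nu_kAn_k$ for a diagonal matrix $A$ with entries in $[1/\kappa,1]$. We have
$$n_{k-1}^\top An_k\ge1/\kappa-\|n_{k-1}-n_k\|\ge1/\kappa-\pi/N>0,$$
so $n_{k-1}\cdot u_k(s)\le0$. By (a), $n_k\cdot u_k(s)\ge0$. Thus $u_k(s)$ lies in the sector of angles $[\varphi_k,\varphi_{k-1}]$. On this sector $n_j\cdot w\le0$ for all $j<k$, which proves (b).

Comparing $u_k$ with the Euclidean projection of $u_{k-1}$ onto the line gives
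$$Q_{k-1}(u_k)\le\tfrac\kappa2\|u_{k-1}\|^2\sin^2(\pi/N)\le\kappa\pi^2N^{-2}\,Q_{k-1}(0).$$
By (c), $Q_k(0)>0$. So $u_k\ne0$ has angle $\varphi_k$, completing the induction. It also follows that $u_N=(x_N,0)$ with $x_N>0$, and that $Q_N(0)\to1/2$ as $N\to\infty$.

**Step 3 (Moving outward, $k>N$).** Choose $u_k=(x_k,0)$ with $x_k>x_{k-1}$ such that
$$\beta_kB(0,u_k)+\beta_{k-1}B(u_k,u_{k-1})=\beta_{k-1}B(0,u_{k-1}).$$
A solution exists because the left side is too small at $x_k=x_{k-1}$ and tends to infinity with $x_k$. This equation is (c).

By separability, $u_k(s)$ lies on the segment $[u_{k-1},u_k]$. For $j\le N$, $\Delta_j\le0$ on the positive horizontal axis. For $N<j<k$, $\Delta_j$ is concave and vanishes at $0$ and $u_j$, so it is nonpositive on the axis beyond $u_j$. This proves (b).

Let $A_k=B(0,u_k)=\int_0^{x_k}s\,\psi''(s)\,ds$. By (c), $\beta_kA_k\le\beta_{k-1}A_{k-1}\le1/2$, so
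$$x_N(x_k-x_{k-1})\le A_k-A_{k-1}\le\frac{\beta^{-1/N}-1}{2\beta}=O(1/N).$$
Since $A_N\to1/2$, the numbers $x_N$ are bounded away from zero. Hence $Q_{k-1}(u_k)\le\frac\kappa2(x_k-x_{k-1})^2=O(N^{-2})$ uniformly in $k$. Summing (c) gives $\beta A_d\to1/2$. By (6), $x_d\to x^*$, and therefore
$$P(u_d)\to\rho(\kappa,\beta)/2\qquad(N\to\infty).\tag{7}$$

**Step 4 (Forcing the order of updates).** Choose positive integers $m_1,m_2,\dots,m_d$ in turn so that
$$\frac{\Delta_l(w)}{m_l}<\frac{\Delta_k(w)}{m_k}\qquad\text{whenever }k<l,\ \ w=u_k(j/m_k),\ \ 0\le j<m_k.\tag{8}$$
For each $l$ there are finitely many conditions, and their right sides are positive by (a). A large $m_l$ satisfies them all.

For a step size $\alpha$, put $\ell_k=\alpha m_k$ and
$$D_k=T+\Delta_k/\ell_k .$$
Take $T>0$ so large that all disparities are nonnegative at the finitely many points $u_k(j/m_k)$, $0\le j\le m_k$.

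When $\lambda-\lambda^{(0)}=(\ell_1,\dots,\ell_{k-1},s\ell_k,0,\dots,0)$, the objective $L_\lambda$ equals $(1-s)Q_{k-1}+sQ_k$ up to a constant. So $w_\lambda=u_k(s)$. For $s=j/m_k<1$, properties (a), (b) and (8) show that $D_k$ exceeds $T$ and is the unique largest disparity.

Provided that no step is shortened, which Step 5 ensures, FairBatch therefore takes $m_1$ steps $(1,+)$, then $m_2$ steps $(2,+)$, and so on. It stops at $u_d$, where all disparities lie in $[0,T]$. By (a) the overshoot is zero, and by (c) we have $D_k(0)=T$ for all $k$.

**Step 5 (Group losses).** Let $t_1=\sqrt\kappa/\sin(\pi/N)$ and $t_N=t_1\cos(\pi/N)$, so that $\nabla L(0)+t_1n_1+t_Nn_N=0$. Set
$$M_k=\max\Big\{\frac1{1-b},\frac{t_1}{\nu_1},\frac{t_N}{\nu_N}\Big\}\quad(k\le N),\qquad M_k=\frac1{1-b}\quad(k>N).$$
Let $\lambda^{(0)}_k=M_k\ell_k$ and $c_k=2\lambda_k^{(0)}$. Neither $M_k$ nor $m_k$ depends on $\alpha$, so we can take $\alpha<\delta$ with $\sum_kc_k<1$. No step is shortened, and the final retention is $\min_k(1-1/M_k)=b$.

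For a small $\zeta>0$, define
$$g_k=\frac{\beta_{k-1}-\beta_k+\zeta}{\ell_k}\,L,\qquad f_k=g_k+D_k,\qquad h=L-\sum_k\lambda^{(0)}_k(f_k+g_k).$$
Each of these is a multiple of $L$ plus an affine function. The multiple is $\zeta/\ell_k$ for $f_k$. For $h$ it is $1-\frac{1-\beta}{1-b}-2\zeta\sum_kM_k$, which is positive for small $\zeta$ because $\beta>b$. All the losses are thus strongly convex. Adding a common constant makes them positive without changing prices or disparities.

For $\kappa=1$, each loss has the form $c\|w-m\|^2+c'$ with $c,c'>0$. This is the mean squared error on the four examples with features $x\in\{\sqrt{2c}\,e_1,\sqrt{2c}\,e_2\}$ and responses $x\cdot m\pm\sqrt{c'}$.

Finally, let $\mu^*_k=\ell_kt_k/\nu_k$ for $k\in\{1,N\}$ and $\mu_k^*=0$ otherwise. Then $\lambda^*=\lambda^{(0)}+\mu^*$ lies in $\Lambda$ and $\nabla L_{\lambda^*}(0)=0$, so $w_{\lambda^*}=0$. Every $v$ with $\|D(v)\|_\infty\le T$ therefore satisfies
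$$L(v)-L(0)\ge\mu^*\cdot\big(D(0)-D(v)\big)\ge0 .$$
Hence $P^*(T)=P(0)=1/2$, and (7) completes the proof. ∎

### A.7 Proof for Proposition 3

Let the four groups have equal size, so that $\lambda^{(0)}=(\frac14,\frac14)$ and $\Lambda=[0,\frac12]^2$. Let $\alpha=1/(8n)$ for a large integer $n$, and put $p=\alpha(\frac14-\alpha)$. Consider the following classifiers.

| Classifier | $D_1$ | $D_2$ | $P$ |
|---|---|---|---|
| $w^A$ | $T+2\alpha$ | $T+\alpha$ | $0$ |
| $w^B$ | $T$ | $T+\alpha$ | $p$ |
| $w^C$ | $-T$ | $T$ | $p+T/4+\alpha^2/2$ |
| $w^O$ | $T'$ | $T'$ | $p+(T-T')/8+\alpha(T+\alpha-T')$ |

Give each classifier the error rates $L_{y,0}=\frac14+P+\frac12D_{y+1}$ and $L_{y,1}=\frac14+P-\frac12D_{y+1}$. These are rational numbers in $[0,1]$, so they can be realized on a finite dataset with distinct inputs.

With $\mu=\lambda-\lambda^{(0)}$, the differences $L_\lambda(\cdot)-L_\lambda(w^B)$ are
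$$\begin{aligned}w^A&:\ \ \alpha\big(2\mu_1-\tfrac14+\alpha\big),\\ w^C&:\ \ 2T\big(\tfrac18-\mu_1\big)+\alpha\big(\tfrac\alpha2-\mu_2\big),\\ w^O&:\ \ (T-T')\big(\tfrac18-\mu_1\big)+(T+\alpha-T')(\alpha-\mu_2).\end{aligned}$$
The unique minimizer is $w^A$ at $\mu=(j\alpha,0)$ for $0\le j<n$. It is $w^B$ at $(\frac18,0)$ and $w^C$ at $(\frac18,\alpha)$.

The run therefore takes $n$ steps $(1,+)$ and one step $(2,+)$, and stops at $w^C$ with overshoot zero. Only $w^O$ meets the threshold $T'$, and $P(w^C)/P(w^O)\to2T/(T-T')$ as $n\to\infty$. ∎
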